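\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\newcommand{\Xcal}{{\cal X}}
\newcommand{\Ycal}{{\cal Y}}
\newcommand{\Zcal}{{\cal Z}}
\newcommand{\Hcal}{{\cal H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{\bf\Large Consistency of Kernel Means for Functions of Random Variables via a One-Sample Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Sch\"olkopf, Muandet, Fukumizu and Peters on estimating the kernel mean of a function of independent random variables from weighted samples. The proof holds one sample fixed and uses only the second moment of a weighted i.i.d.\ sum. It covers measurable functions and weights of either sign, gives a finite-sample bound with the optimal constant, and extends to any number of variables.
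\end{abstract}

\section{Introduction}

A distribution can be stored in a computer as a finite list of weighted points. To apply a function to two independent random variables stored in this way, one evaluates it on all pairs of points and multiplies the weights. Sch\"olkopf, Muandet, Fukumizu and Peters \cite{SMFP} base their \emph{kernel probabilistic programming} on this rule, and measure its error in a reproducing kernel Hilbert space (RKHS). Their main result \cite[Theorem~3]{SMFP} states that for i.i.d.\ points with constant weights $\alpha_i$ and $\beta_j$, each family summing to one, the error is
\[
O_p\Bigl(\sqrt{\textstyle\sum_i\alpha_i^2}+\sqrt{\textstyle\sum_j\beta_j^2}\Bigr)
\]
as these sums of squares tend to zero.

Our aim is a simpler proof. The obstacle is that pairs sharing a point are dependent. The original proof handles this by expanding the squared error over four indices and sorting the terms by which indices coincide. We avoid comparing individual pairs at all. Once one sample is fixed, the estimator is a weighted i.i.d.\ sum over the other, and two properties of such sums suffice:
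\begin{itemize}
\item if the summands are centered, averaging multiplies their second moment by the sum of the squared weights, and
\item if that sum is at most one, averaging does not increase the second moment, even when some weights are negative.
\end{itemize}

Section~\ref{sec:maps} fixes notation and proves these properties. Section~\ref{sec:main} reviews earlier work, proves the theorem, and extends it to more variables.

\section{Kernel Maps}\label{sec:maps}

\subsection{Kernel maps for points and distributions}

Let $k$ be a jointly measurable positive definite kernel on a measurable space $\Zcal$, with RKHS $\Hcal$ and feature map $\Phi(z)=k(z,\cdot)$. Let $X,Y$ be independent random variables with values in $\Xcal,\Ycal$, and let $f:\Xcal\times\Ycal\to\Zcal$ be measurable. We assume that
\begin{equation}\label{eq:moment}
\E\bigl[k(f(X,Y),f(X,Y))\bigr]<\infty ,
\end{equation}
which holds for every bounded kernel. The proof in \cite{SMFP} tacitly uses the same condition, and we shall see that the theorem fails without it. The \emph{kernel mean} of $f(X,Y)$ and the associated variance are\footnote{For separable $\Hcal$, all means are Bochner integrals. In general, define $\E Z$ by $\langle \E Z,v\rangle=\E\langle Z,v\rangle$ for $v\in\Hcal$. Every inner product below is a finite linear combination of values and partial integrals of $k(f(\cdot),f(\cdot))$, so it is measurable and Fubini's theorem applies in the same way.}
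\[
\mu:=\E[\Phi(f(X,Y))],\qquad \sigma^2:=\E\|\Phi(f(X,Y))-\mu\|^2<\infty .
\]

\subsection{Weighted means of a single sample}

The following standard identity is our only tool. A form of it appears in the proof of \cite[Proposition~1]{SMFP}.

\begin{proposition}\label{prop}
Let $Z_1,\dots,Z_N$ be independent copies of an $\Hcal$-valued $Z$ with $\E\|Z\|^2<\infty$. Let $w_1,\dots,w_N\in\R$ sum to one, and put $c=\sum_i w_i^2$. Then
\begin{equation}\label{eq:one}
\E\Bigl\|\sum_i w_iZ_i\Bigr\|^2=\|\E Z\|^2+c\,\E\|Z-\E Z\|^2 .
\end{equation}
In particular, this quantity
\textup{(i)} equals $c\,\E\|Z\|^2$ if $\E Z=0$, and
\textup{(ii)} is at most $\E\|Z\|^2$ if $c\le1$.
\end{proposition}

\begin{proof}
Write $\sum_i w_iZ_i=\E Z+\sum_i w_i(Z_i-\E Z)$. The $Z_i-\E Z$ are independent and centered, so the terms on the right are orthogonal in $L^2$. This gives \eqref{eq:one} and (i). The case $N=1$ shows that the right side of \eqref{eq:one} equals $\E\|Z\|^2$ at $c=1$, which gives (ii).
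\end{proof}

\section{Functions of Independent Random Variables}\label{sec:main}

\subsection{Introduction and Earlier Work}

Let $x_1,\dots,x_m$ and $y_1,\dots,y_n$ be mutually independent i.i.d.\ samples from the laws of $X$ and $Y$. We take $X$ and $Y$ themselves to be independent of the samples.

With equal weights, the average of the $\Phi(f(x_i,y_j))$ is a two-sample U-statistic, also studied as a \emph{product-form estimator} \cite{KCJa}. Its variance is classically computed by counting shared indices \cite{Hoeffding48,Lehmann51}. The proof in \cite{SMFP} is the weighted version of this computation: it distinguishes four patterns of coincidence, evaluates the total weight of each, and collects the coefficients of four kernel moments. Centering removes one of the patterns and leaves three. A second classical route is the Hoeffding decomposition \cite[Chapters~11--12]{vdV}, which forms both marginal projections and a doubly centered remainder, and then checks orthogonality for the resulting $m+n+mn$ terms. One can also invoke the Efron--Stein inequality \cite{EfronStein,Steele}, after which the effect of resampling one point still has to be estimated. For equal weights only, Hoeffding's representation as an average of i.i.d.\ means \cite[Section~5]{Hoeffding63} already gives a very short proof, and we claim no gain in that special case.

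Simon-Gabriel et al.\ \cite{SSTS} prove consistency for dependent points and weights. They assume continuity, compact domains and bounded $\sum_i|\alpha_i|$, so their result does not contain the one considered here.

The closest argument to ours that we know is due to Kuntz, Crucinio and Johansen \cite{KCJb}. For bounded real test functions, they estimate the $L^p$ error of a product of independent particle approximations, controlling the product of the two marginal errors by conditioning on one factor. We condition at the outset, and by (ii) no such product term has to be split off. The conditioning step is the law of total variance, and the maximum in our bound parallels the tensorization of maximal correlation \cite{Witsenhausen}. These devices are classical; the contribution here is the short derivation.

\subsection{Functions of Equally Weighted Samples}

We first record the basic case, \cite[Theorem~2]{SMFP}.

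\begin{theorem}\label{thm:equal}
The estimator $\frac1{mn}\sum_{i,j}\Phi(f(x_i,y_j))$ of $\mu$ is unbiased and has mean squared error at most $\sigma^2/\min(m,n)$. In particular, it is consistent, with error $O_p(m^{-1/2}+n^{-1/2})$ as $m,n\to\infty$.
\end{theorem}

\begin{proof}
Each $\Phi(f(x_i,y_j))$ has mean $\mu$. The remaining claims are Theorem~\ref{thm:main} below with $\alpha_i=1/m$ and $\beta_j=1/n$.
\end{proof}

\subsection{Functions of Weighted Samples}

We now turn to the main result. Its last assertion is \cite[Theorem~3]{SMFP}. The weights may depend on $m,n$ and may be negative, and no bound on their absolute sums is required.

\begin{theorem}\label{thm:main}
Let $(\alpha_i)_{i=1}^m$ and $(\beta_j)_{j=1}^n$ be real constants with $\sum_i\alpha_i=\sum_j\beta_j=1$, and put
\[
a:=\sum_i\alpha_i^2,\qquad b:=\sum_j\beta_j^2,\qquad
\hat\mu:=\sum_{i,j}\alpha_i\beta_j\,\Phi(f(x_i,y_j)).
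\]
If $b\le1$, then
\begin{equation}\label{eq:bound}
\E\|\hat\mu-\mu\|^2\le\max(a,b)\,\sigma^2 .
\end{equation}
In particular, if $a,b\to0$ as $m,n\to\infty$, then $\|\hat\mu-\mu\|=O_p(\sqrt a+\sqrt b)$.
\end{theorem}

\begin{proof}
Put $h(x,y):=\Phi(f(x,y))-\mu$ and $g(y):=\E[h(X,y)]$. Then $\hat\mu-\mu=\sum_i\alpha_iZ_i$ with $Z_i:=\sum_j\beta_jh(x_i,y_j)$. Given $y_1,\dots,y_n$, the $Z_i$ are i.i.d.\ with mean $\sum_j\beta_jg(y_j)$. Applying \eqref{eq:one} conditionally and taking expectations gives
\begin{align}
\E\|\hat\mu-\mu\|^2
&=\E\Bigl\|\sum_j\beta_j\,g(y_j)\Bigr\|^2
 +a\,\E\Bigl\|\sum_j\beta_j\bigl(h(X,y_j)-g(y_j)\bigr)\Bigr\|^2\label{eq:split}\\
&\le b\,\E\|g(Y)\|^2+a\,\E\|h(X,Y)-g(Y)\|^2.\label{eq:contract}
\end{align}
Here we used (i) for the first sum, since the $g(y_j)$ are i.i.d.\ and centered, and (ii) for the second, since the $h(X,y_j)-g(y_j)$ are i.i.d.\ given $X$. The two expectations in \eqref{eq:contract} add up to $\sigma^2$, by \eqref{eq:split} with $m=n=1$. This proves \eqref{eq:bound}.

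If $b\to0$, then eventually $b\le1$, and Markov's inequality gives
$\Pr\bigl(\|\hat\mu-\mu\|>t(\sqrt a+\sqrt b)\bigr)\le\sigma^2/t^2$ for all $t>0$.
\end{proof}

The proof is now complete, and the rest of this section consists of complements.

Note that the factor $\max(a,b)$ cannot be lowered for any choice of weights. By (i), the mean squared error equals $a\sigma^2$ if $f$ depends only on $x$, and $b\sigma^2$ if $f$ depends only on $y$.

As observed in \cite{SMFP}, consistency persists if the sums of the weights merely tend to one. Indeed, put $s=\sum_i\alpha_i\sum_j\beta_j$, and let $\tilde\mu$ be the estimator with both families normalized. Then $\hat\mu-\mu=s(\tilde\mu-\mu)+(s-1)\mu$, and Theorem~\ref{thm:main} applies to $\tilde\mu$.

\paragraph{The moment condition}
Existence of the kernel mean alone does not imply the rate. Take $k(z,z')=zz'$ on $\R$, $f(x,y)=x$, and $X$ symmetric stable of index $3/2$, so that $\mu=0$. With equal weights and $m=n$, the error has the law of $m^{-1/3}|X|$, which is not $O_p(m^{-1/2})$. Thus \eqref{eq:moment} cannot be omitted.

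Unbiasedness and consistency in Theorem~\ref{thm:equal} do survive if $F:=\Phi(f(X,Y))$ only satisfies $\E\|F\|<\infty$. Applying that theorem to the truncated feature map $\Phi\,1_{\{\|\Phi\|\le M\}}$ and using the triangle inequality for the rest gives
\[
\E\|\hat\mu-\mu\|\le \frac{M}{\sqrt{\min(m,n)}}+2\,\E\bigl[\|F\|\,1_{\{\|F\|>M\}}\bigr].
\]
Now let $m,n\to\infty$, and then $M\to\infty$.

\paragraph{More than two random variables}
The estimator for $p$ variables is stated without analysis in \cite{SMFP}. Expanding its squared error would produce $2^p$ patterns of coincidence, whereas the proof above can simply be repeated.

Let $U_1,\dots,U_p$ be independent, let $f$ be a measurable function of $p$ arguments, and suppose that $\Phi(f(U_1,\dots,U_p))$ has mean $\mu$ and variance $\sigma^2<\infty$.

\begin{theorem}\label{thm:many}
For $l=1,\dots,p$, let $(u^l_i)_i$ be mutually independent finite i.i.d.\ samples from $U_l$, with real constant weights satisfying $\sum_iw^l_i=1$ and $c_l:=\sum_i(w^l_i)^2\le1$. Then
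\[
\E\Bigl\|\sum_{i_1,\dots,i_p}w^1_{i_1}\cdots w^p_{i_p}\,
\Phi\bigl(f(u^1_{i_1},\dots,u^p_{i_p})\bigr)-\mu\Bigr\|^2
\le\sigma^2\max_l c_l .
\]
\end{theorem}

\begin{proof}
We use induction on $p$, allowing any square integrable $\Hcal$-valued function in place of $\Phi\circ f$. The case $p=1$ is (i). For $p>1$, set $X=U_1$, $Y=(U_2,\dots,U_p)$, $a=c_1$ and $b=\max_{l\ge2}c_l$. For a function $G$ of $Y$, let $BG$ be its weighted average over the last $p-1$ samples. Since $\E[BG]=\E[G(Y)]$, the induction hypothesis gives
\[
\E\|BG\|^2\le\|\E G(Y)\|^2+b\,\E\|G(Y)-\E G(Y)\|^2 .
\]
The right side equals $b\,\E\|G(Y)\|^2$ for centered $G$, and never exceeds $\E\|G(Y)\|^2$. Define $h$ and $g$ as before, and condition on the last $p-1$ samples. By \eqref{eq:one}, the mean squared error is
\[
\E\|Bg\|^2+a\,\E\|B(h(X,\cdot)-g)\|^2
\le b\,\E\|g(Y)\|^2+a\,\E\|h(X,Y)-g(Y)\|^2,
\]
which is again at most $\max(a,b)\,\sigma^2$.
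\end{proof}

\section{Conclusions}

We have derived the consistency theorem of \cite{SMFP}, with its rate and for signed weights, from the second moment of a single weighted i.i.d.\ sum. The argument needs no case distinction on indices and no mixed kernel moments, and it also yields the optimal constant and the extension to several variables. Like the original theorem, it concerns weights that do not depend on the sample points; for weights fitted to the data, see \cite{SSTS}.

\begin{thebibliography}{99}

\bibitem{EfronStein}
B.~Efron and C.~Stein.
The jackknife estimate of variance.
\emph{Ann. Statist.} 9 (1981), 586--596.

\bibitem{Hoeffding48}
W.~Hoeffding.
A class of statistics with asymptotically normal distribution.
\emph{Ann. Math. Statist.} 19 (1948), 293--325.

\bibitem{Hoeffding63}
W.~Hoeffding.
Probability inequalities for sums of bounded random variables.
\emph{J. Amer. Statist. Assoc.} 58 (1963), 13--30.

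\bibitem{KCJa}
J.~Kuntz, F.~R. Crucinio and A.~M. Johansen.
Product-form estimators: exploiting independence to scale up Monte Carlo.
arXiv:2102.11575, 2021.

\bibitem{KCJb}
J.~Kuntz, F.~R. Crucinio and A.~M. Johansen.
The divide-and-conquer sequential Monte Carlo algorithm: theoretical properties and limit theorems.
arXiv:2110.15782, 2021.

\bibitem{Lehmann51}
E.~L. Lehmann.
Consistency and unbiasedness of certain nonparametric tests.
\emph{Ann. Math. Statist.} 22 (1951), 165--179.

\bibitem{SMFP}
B.~Sch\"olkopf, K.~Muandet, K.~Fukumizu and J.~Peters.
Computing functions of random variables via reproducing kernel Hilbert space representations.
arXiv:1501.06794, 2015.

\bibitem{SSTS}
C.-J. Simon-Gabriel, A.~\'Scibior, I.~Tolstikhin and B.~Sch\"olkopf.
Consistent kernel mean estimation for functions of random variables.
\emph{Advances in Neural Information Processing Systems} 29, 2016. arXiv:1610.05950.

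\bibitem{Steele}
J.~M. Steele.
An Efron--Stein inequality for nonsymmetric statistics.
\emph{Ann. Statist.} 14 (1986), 753--758.

\bibitem{vdV}
A.~W. van der Vaart.
\emph{Asymptotic Statistics}.
Cambridge University Press, 1998.

\bibitem{Witsenhausen}
H.~S. Witsenhausen.
On sequences of pairs of dependent random variables.
\emph{SIAM J. Appl. Math.} 28 (1975), 100--113.

\end{thebibliography}

\end{document}
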